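# A Short Proof of the Optimality of Frank-Wolfe-based Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Frank-Wolfe-based Sampling (`FWS`), the pure exploration algorithm of Wang, Tzeng and Proutiere. Their main theorem states that its sample complexity is asymptotically optimal, almost surely and in expectation. We give a short, self-contained proof of this theorem. The proof rests on one inequality: a soft minimum of likelihood ratio statistics grows at nearly the optimal rate in every Frank-Wolfe round. All the sample complexity guarantees then follow from Markov's inequality. The argument covers the same reward distributions and tuning sequences as the original statement, and does not use its curvature assumption.

## 1 Introduction

In pure exploration, a learner samples the arms of a stochastic bandit until she can answer a question about their means. There are $K$ arms, with rewards from a one-dimensional exponential family. The unknown vector of means $\mu$ lies in a known set $\Lambda$ and determines an answer $i^\star(\mu)$ in a finite set $\mathcal I$. A strategy is $\delta$-PAC if, for every $\mu\in\Lambda$, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$. Any such strategy satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)\ge T^\star(\mu)$ [5, 12], where

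$$
T^\star(\mu)^{-1}=\sup_{\omega\in\Sigma}\ \inf_{\lambda\in\Lambda:\ i^\star(\lambda)\ne i^\star(\mu)}\ \sum_{k=1}^K\omega_k\,d(\mu_k,\lambda_k). \tag{1}
$$

Here $\Sigma$ is the simplex, and $d(a,b)$ is the KL divergence between the reward distributions with means $a$ and $b$.

The `FWS` algorithm of Wang, Tzeng and Proutiere [12] makes one Frank-Wolfe (FW) step per round on the empirical version of (1). Theorem 1 of [12] asserts that it attains the lower bound. The proof there shows that the allocation converges in value for the *true* objective. It spans five appendices and some twenty auxiliary statements, including two versions of Berge's maximum theorem, an envelope theorem, curvature estimates and a recursion over blocks of rounds.

**Contributions.** 1) We prove the same theorem from two propositions and two lemmas, by following the *empirical* objective from one round to the next. Beyond elementary analysis and probability, we only need Brouwer's fixed point theorem.
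2) We obtain termination, the almost sure bound and the bound in expectation from a single inequality, with no curvature assumption.
3) We avoid the claim that the FW update is uniformly continuous in the means. The original proof relies on this claim, and §5 gives a counterexample to it.

## 2 Related Work

The lower bound and the first algorithm matching it for best arm identification are due to Garivier and Kaufmann [5]. Later algorithms replace the repeated solution of (1) by gradient ascent [9] or by no-regret learners [3]. We borrow three ideas from Degenne, Koolen and Ménard [3]: the tracking bound, the view of the stopping statistic as a sum of per-round gains, and the control of $\mathbb E_\mu[\tau]$ by a series of failure probabilities.

The closest work is [12] itself. The later analyses of this FW update that we know of also bound a curvature and prove convergence of the iterates. This is the case in [2], for preference-based exploration, and in [1], for Gaussian bandits with unknown constraints and the tuning $r_t=t^{-1/16}$. Liu, Qin and You [8] study a different FW scheme, and prove convergence of its game value through differential inclusions.

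Our tools are classical. The potential is that of exponential weights [4], used as in exponential drift analysis [6]. In [3], exponential weights over the convex pieces of the alternative set are part of an algorithm, whereas here they appear only in the proof. Our bound on the gain of an FW direction is a form of the duality gap argument of [10, 12]. The fixed point argument in Proposition 1 is Vlasov's proof that boundedly compact Chebyshev sets are suns [11], transposed to the KL divergence.

## 3 Preliminaries

### 3.1 Assumptions and properties of the most confusing parameters

As usual, the exponential family is regular, i.e., its natural parameter space is open. Its means fill an open interval $\mathcal M$, and $\theta(a)$ denotes the natural parameter of the mean $a$. The functions $d$ and $\theta$ are smooth, and we apply them to vectors coordinatewise. We use the standard identity

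$$
d(a,b)-d(a,c)=d(c,b)+(a-c)\big(\theta(c)-\theta(b)\big). \tag{2}
$$

In particular, its left side is *affine in $a$*. We also use the following standard facts.

- The divergence $d(a,b)$ increases strictly as $b$ moves away from $a$. It tends to infinity as $b$ approaches an end of $\mathcal M$, uniformly for $a$ in a compact set.
- On compact sets, $d(a,b)=O((a-b)^2)$.
- Given $\mu$, there are $u_0,\sigma>0$ such that the centered reward $\xi$ of any arm satisfies

$$
\mathbb E_\mu[e^{u\xi}]\le e^{\sigma u^2}\qquad\text{for }|u|\le u_0. \tag{3}
$$

Let $\mathcal S_i=\{\pi\in\Lambda:i^\star(\pi)=i\}$. To exclude the trivial problem, at least two of these sets are nonempty. The next two assumptions are those of [12].

**Assumption 1.** *Each $\mathcal S_i$ is open, and $\Lambda\setminus\mathcal S_i$ is the union of finitely many nonempty convex sets $\mathcal C^i_j$, $j\in\mathcal J_i$.*

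For $w\in[0,\infty)^K$, $\pi\in\mathcal S_i$ and $j\in\mathcal J_i$, define

$$
f_j(w,\pi)=\inf_{\lambda\in\mathcal C_j^i}\langle w,d(\pi,\lambda)\rangle,\qquad F_\pi(w)=\min_{j\in\mathcal J_i}f_j(w,\pi).
$$

These functions are nondecreasing and positively homogeneous in $w$.

**Assumption 2.** *For every $\pi\in\Lambda$ and $j\in\mathcal J_{i^\star(\pi)}$:*
*(i) the gradient $\nabla_w f_j(\cdot,\pi)$ is bounded on the interior of $\Sigma$;*
*(ii) the FW curvature constant of $f_j(\cdot,\pi)$ on $\{\omega\in\Sigma:\min_k\omega_k\ge\gamma\}$ is $O(1/\gamma)$.*

Like the algorithm itself, this assumption presupposes that the gradients exist. We never use (ii).

From now on, fix $\mu\in\Lambda$ and $i=i^\star(\mu)$. Write $\mathcal S=\mathcal S_i$ and $\mathcal J=\mathcal J_i$, and let $\mathcal C_j$ be the closure of $\mathcal C^i_j$ in $\mathcal M^K$. Taking the closure does not change $f_j$, and $\mathcal C_j\cap\mathcal S=\emptyset$ because $\mathcal S$ is open. The next proposition is proved in Appendix C.1.

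**Proposition 1.** *Let $j\in\mathcal J$ and $w\in(0,\infty)^K$.*

*(a) For $\pi\in\mathcal S$, the function $\langle w,d(\pi,\cdot)\rangle$ has a unique minimizer $\lambda_j(w,\pi)$ in $\mathcal C_j$. It is continuous in $\pi$, and $\nabla_wf_j(w,\pi)=d(\pi,\lambda_j(w,\pi))$.*

*(b) There are a compact set $\mathcal K\subset\mathcal M^K$ and a constant $\kappa>0$, independent of $j$ and $w$, such that $\lambda^\star=\lambda_j(w,\mu)$ lies in $\mathcal K$ and*

$$
\langle w,\,d(\mu,\lambda)-d(\mu,\lambda^\star)\rangle\ge2\kappa\,\langle w,\,d(\lambda^\star,\lambda)\rangle\qquad\text{for all }\lambda\in\mathcal C_j. \tag{4}
$$

Set $F^\star=\sup_{\omega\in\Sigma}F_\mu(\omega)=1/T^\star(\mu)$. It is finite, and it is positive because $\lambda_j(w,\mu)\neq\mu$.

*Example 1. Gaussian rewards with unit variance.* Here $\lambda_j(w,\mu)$ is a weighted Euclidean projection onto a convex set, and (4) is the Pythagorean inequality, with $2\kappa=1$. Proposition 1 extends this inequality to all families, including those where $d(a,\cdot)$ is not convex. $\square$

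### 3.2 Stopping and decision rules

After $t$ rounds, let $N(t)$ be the vector of numbers of pulls, $\omega(t)=N(t)/t$, and $\hat\mu(t)$ the vector of empirical means. The learner stops at

$$
\tau=\inf\{t\ge K:\ \hat\mu(t)\in\Lambda,\ \ tF_{\hat\mu(t)}(\omega(t))\ge\beta(t,\delta)\}
$$

and answers $i^\star(\hat\mu(\tau))$. The pseudo-code of [12] also requires $\hat\mu(t-1)\in\Lambda$ before stopping, and our proof covers both versions. The threshold is taken, as in conditions (8)–(9) of [12] (see also [7]), to satisfy

$$
\mathbb P_\mu\big[\exists t:\ \hat\mu(t)\in\Lambda\setminus\mathcal S,\ \ tF_{\hat\mu(t)}(\omega(t))\ge\beta(t,\delta)\big]\le\delta, \tag{5}
$$

$$
\beta(t,\delta)\le\log(c_2t/\delta)\quad\text{for all }t\ge c_1, \tag{6}
$$

where $c_1,c_2>0$ do not depend on $\delta$.

## 4 The FWS Algorithm and its Sample Complexity

### 4.1 Algorithm

`FWS` is tuned by a positive sequence $(r_t)$. It pulls each arm once and sets $x(K)=(1/K,\dots,1/K)$. Call round $t>K$ *scheduled* if $\lfloor t/K\rfloor$ is a perfect square. Round $t+1$ proceeds as follows.

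1. *Forced exploration.* If the round is scheduled or $\hat\mu(t)\notin\Lambda$, set $z(t+1)=(1/K,\dots,1/K)$.
2. *FW update.* Otherwise, call $j$ *active* if $f_j(x(t),\hat\mu(t))<F_{\hat\mu(t)}(x(t))+r_{t+1}$, and choose
$$
z(t+1)\in\operatorname*{argmax}_{z\in\Sigma}\ \min_{j\text{ active}}\ \big\langle z-x(t),\nabla_wf_j(x(t),\hat\mu(t))\big\rangle. \tag{7}
$$
3. *Tracking.* Set $x(t+1)=\frac{t\,x(t)+z(t+1)}{t+1}$ and pull $A_{t+1}\in\operatorname{argmax}_kx_k(t+1)/\omega_k(t)$.

Ties are broken arbitrarily. In [12], the minimum in (7) is over the convex hull of the active gradients, which gives the same value. The sampling rule does not involve $\delta$, so we let it run forever and define $\tau$ for all $\delta$ on the same trajectory.

### 4.2 A potential for the empirical objective

We work with the cumulative allocation $w(t)=t\,x(t)$, which satisfies $w(t+1)=w(t)+z(t+1)$. Define the event

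$$
\mathcal E_t=\big\{N_k(t)\,(\hat\mu_k(t)-\mu_k)^2\le t^{1/4}\ \text{ for all }k\big\}.
$$

**Convention.** The symbols $o(\cdot)$ and $O(\cdot)$ stand for *deterministic* bounds as time tends to infinity, valid for all $j$, all $k$ and all outcomes in the event considered. They never depend on $\delta$. Statements made on $\mathcal E_t$ are meant for $t$ beyond a deterministic threshold.

**Lemma 1.** *For all $t\ge K$ and all $k$, we have $w_k(t)\ge\sqrt{t/K}-2$ and $|N_k(t)-w_k(t)|\le K$. At most $\sqrt{Kt}$ of the first $t$ rounds are scheduled. Moreover, $\mathbb P_\mu[\mathcal E_t^c]=O\big(t\,e^{-u_0t^{1/8}}\big)$.*

This routine lemma is proved in Appendix D. It implies that on $\mathcal E_t$,

$$
\hat\mu(t)=\mu+o(1),\qquad\hat\mu(t)\in\mathcal S,\qquad w_k(t)(\hat\mu_k(t)-\mu_k)^2=O(t^{1/4}). \tag{8}
$$

The next lemma, proved in Appendix C.2, says that neither the estimation error nor one more round moves the most confusing parameters much.

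**Lemma 2.** *Let $s\in\{t,t+1\}$. On $\mathcal E_s$, we have $\lambda_j(w(s),\hat\mu(s))=\lambda_j(w(t),\mu)+o(1)$.*

For $\eta>0$, define on $\mathcal E_t$

$$
G_j(t)=f_j(w(t),\hat\mu(t))-\langle w(t),d(\hat\mu(t),\mu)\rangle,\qquad Z_t=\sum_{j\in\mathcal J}e^{-\eta G_j(t)},
$$

and put $Z_t=0$ outside $\mathcal E_t$. The term subtracted in $G_j(t)$ is nonnegative and does not depend on $j$. Let $\mathcal F_t$ be generated by everything that precedes the reward of round $t+1$, including $z(t+1)$ and $A_{t+1}$. The key inequality, proved in Appendix B, is the following.

**Proposition 2.** *Suppose that $tr_t\to\infty$. There is $c>0$ such that for every small enough $\eta>0$, on $\mathcal E_t$,*

$$
\mathbb E_\mu[Z_{t+1}\mid\mathcal F_t]\le Z_t\exp\Big(-\eta F^\star\,\mathbb 1\{t+1\text{ is not scheduled}\}+\eta r_{t+1}+c\eta^2+o(1)\Big).
$$

### 4.3 Sample complexity

The following is Theorem 1 of [12], with Assumption 2(ii) removed.

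**Theorem 1.** *Let $r_t>0$ satisfy $\frac1t\sum_{s\le t}r_s\to0$ and $tr_t\to\infty$. Under Assumptions 1 and 2(i), `FWS` stops almost surely and is $\delta$-PAC. For every $\mu\in\Lambda$,*

$$
\mathbb P_\mu\Big[\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\le T^\star(\mu)\Big]=1\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\le T^\star(\mu).
$$

The proof is in Appendix A. The whole argument can be summarized in three steps.

1. In an FW round, each active $G_j$ gains at least $F^\star-r_{t+1}-o(1)$, plus centered noise.
2. An inactive $G_j$ exceeds the smallest one by at least $tr_{t+1}\to\infty$, so its share of $Z_t$ vanishes. These two facts give Proposition 2.
3. By Markov's inequality, the number of times $T$ at which $\min_jG_j(T)<(F^\star-\epsilon)T$ has finite mean. This bounds $\tau$.

## 5 An Example

The following example explains why we follow the empirical objective.

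*Example 1 (cont'd).* Consider best arm identification with $\mu=(1,0,0)$ and $x=(\frac13,\frac13,\frac13)$. Then $f_2(x,\mu)=f_3(x,\mu)=\frac1{12}$, with gradients $(\frac18,\frac18,0)$ and $(\frac18,0,\frac18)$. Both indices are active for any $r>0$. The objective in (7) has maximum $\frac1{24}$, and it equals $-\frac1{12}$ at the vertex $e_2$.

Now take the estimate $\pi=(1,0,-a)$ and $r=a/6$, with $0<a<1$. Since $f_3(x,\pi)=(1+a)^2/12$, only $j=2$ is active, and $e_2$ solves (7). Thus a direction that is optimal for $\pi$ can be suboptimal by $\frac18$ for $\mu$, however close $\pi$ is to $\mu$. $\square$

This contradicts Theorem 3 in Appendix K of [12], which claims that the loss vanishes as $\pi\to\mu$, uniformly in $r$. Small values of $r$ matter, since Theorem 1 allows $r_t\ll t^{-1/2}$. Our proof never compares the active set of $\hat\mu(t)$ with that of $\mu$.

## 6 Conclusion

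The asymptotic optimality of `FWS` follows from a one-step inequality for an exponential potential. Each condition on $(r_t)$ is used once: $tr_t\to\infty$ removes the inactive terms, and $\sum_{s\le t}r_s=o(t)$ bounds the cost of treating all active terms alike. We have not addressed the finite-confidence bound of [12], which uses a further assumption, or the least-squares variant of `FWS` for linear bandits. It would be interesting to apply the potential to both.

## References

[1] U. Das, A. Azize and D. Basu. Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.

[2] U. Das, A. Shukla and D. Basu. FraPPE: Fast and efficient preference-based pure exploration. arXiv:2508.16487, 2025.

[3] R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

[4] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

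[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

[7] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22, 2021.

[8] X. Liu, C. Qin and W. You. Pure exploration via Frank-Wolfe self-play. arXiv:2509.19901, 2025.

[9] P. Ménard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165, 2019.

[10] S. N. Ravi, M. D. Collins and V. Singh. A deterministic nonsmooth Frank Wolfe algorithm with coreset guarantees. *INFORMS Journal on Optimization*, 1, 2019.

[11] L. P. Vlasov. Chebyshev sets in Banach spaces. *Soviet Mathematics Doklady*, 2, 1961. See also his survey, Approximative properties of sets in normed linear spaces, *Russian Mathematical Surveys*, 28(6), 1973.

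[12] P.-A. Wang, R.-C. Tzeng and A. Proutiere. Fast pure exploration via Frank-Wolfe. *NeurIPS*, 2021.

## A Sample Complexity Upper Bound: Proof of Theorem 1

Fix $\epsilon\in(0,F^\star/2)$, and take $\eta\le\epsilon/(2c)$ small enough for Proposition 2. For large $T$, put $m=\lceil\sqrt T\rceil$ and $\mathcal H_t=\mathcal E_m\cap\dots\cap\mathcal E_t$.

Since $f_j\ge0$, (8) gives $Z_m\le|\mathcal J|e^{O(m^{1/4})}=e^{o(T)}$. We also have

$$
\mathbb E_\mu[Z_{t+1}\mathbb 1_{\mathcal H_{t+1}}]=\mathbb E_\mu\big[\mathbb 1_{\mathcal H_t}\,\mathbb E_\mu[Z_{t+1}\mid\mathcal F_t]\big].
$$

Apply Proposition 2 for $t=m,\dots,T-1$. There are $o(T)$ scheduled rounds and $\sum_{t\le T}r_t=o(T)$, so

$$
\mathbb E_\mu[Z_T\mathbb 1_{\mathcal H_T}]\le\exp\big(-\eta F^\star T+c\eta^2T+o(T)\big).
$$

Call $T$ *good* if $\mathcal H_T$ holds and $\min_jG_j(T)\ge(F^\star-\epsilon)T$. Call it *bad* otherwise, or if it is below our deterministic thresholds. By Markov's inequality,

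$$
\mathbb P_\mu[T\text{ is bad}]\le\sum_{t=m}^T\mathbb P_\mu[\mathcal E_t^c]+e^{-\eta\epsilon T/2+o(T)}.
$$

By Lemma 1, this is summable in $T$. Hence the number $Y_\epsilon$ of bad times has finite mean. It does not depend on $\delta$.

Lemma 1 also gives $N(T)\ge(1-o(1))w(T)$ coordinatewise. By monotonicity and homogeneity, every large enough good $T$ satisfies

$$
TF_{\hat\mu(T)}(\omega(T))=F_{\hat\mu(T)}(N(T))\ge(1-o(1))\min_jG_j(T)\ge(F^\star-2\epsilon)T.
$$

By (8), it also satisfies $\hat\mu(T-1),\hat\mu(T)\in\mathcal S$. In view of (6), the stopping condition therefore holds at every good $T\ge T_\delta$, for a deterministic integer $T_\delta\sim\log(1/\delta)/(F^\star-2\epsilon)$ as $\delta\to0$. All times in $[T_\delta,\tau)$ are thus bad, and so

$$
\tau\le T_\delta+Y_\epsilon\qquad\text{for all }\delta\in(0,1). \tag{9}
$$

In particular, $\tau$ is almost surely finite, and (5) shows that `FWS` is $\delta$-PAC. Divide (9), or its expectation, by $\log(1/\delta)$. Letting $\delta\to0$, and then $\epsilon\to0$ along a sequence, gives both bounds. $\square$

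## B Drift of the Potential: Proof of Proposition 2

We work on $\mathcal E_t$. Write $x=x(t)$, $z=z(t+1)$, $r=r_{t+1}$ and $A=A_{t+1}$, and let $\xi$ be the centered reward of round $t+1$. Put $\lambda^\star_j=\lambda_j(w(t),\mu)\in\mathcal K$ and $g_j=d(\mu,\lambda_j^\star)$. All of these except $\xi$ are $\mathcal F_t$-measurable.

**Step 1. Gain of the FW direction.** Suppose that round $t+1$ is not scheduled. By (8), it is an FW round. By Proposition 1(a), (8) and Lemma 2, the gradients $h_j=\nabla_wf_j(x,\hat\mu(t))$ satisfy $h_j=g_j+o(1)$.

Put $\hat F=F_{\hat\mu(t)}(x)$. For active $j$, we have $\langle x,h_j\rangle=f_j(x,\hat\mu(t))\in[\hat F,\hat F+r)$. Hence (7) gives, for every $\omega\in\Sigma$ and with minima over active indices,

$$
\min_j\langle z,h_j\rangle\ \ge\ \hat F+\min_j\langle z-x,h_j\rangle\ \ge\ \hat F+\min_j\langle\omega-x,h_j\rangle\ \ge\ \min_j\langle\omega,h_j\rangle-r.
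$$

Since $\langle\omega,g_j\rangle\ge F_\mu(\omega)$, taking the supremum over $\omega$ yields

$$
\langle z,g_j\rangle\ge F^\star-r-o(1)\qquad\text{for all active }j. \tag{10}
$$

**Step 2. Increment of $G_j$.** Consider any round, and suppose that $\mathcal E_{t+1}$ holds as well. Let $v_k(t)=w_k(t)(\hat\mu_k(t)-\mu_k)$. By (2), $G_j(t)$ is the minimum over $\mathcal C_j$ of

$$
\ell_t(\lambda)=\langle w(t),d(\mu,\lambda)\rangle+\langle v(t),\theta(\mu)-\theta(\lambda)\rangle.
$$

By Lemma 1 and (8), $v_k(t)$ is within $o(1)$ of $N_k(t)(\hat\mu_k(t)-\mu_k)$, which is the sum of the centered rewards of arm $k$. The same holds at time $t+1$, so $v(t+1)-v(t)=\xi e_A+o(1)$.

The minimizer $\lambda$ of $\ell_{t+1}$ over $\mathcal C_j$ equals $\lambda_j^\star+o(1)$ by Lemma 2. Therefore

$$
G_j(t+1)-G_j(t)\ \ge\ \ell_{t+1}(\lambda)-\ell_t(\lambda)\ \ge\ \langle z,g_j\rangle+b_j\xi-\gamma_t(1+|\xi|). \tag{11}
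$$

Here $0\le\gamma_t=o(1)$ is deterministic, and $b_j=\theta(\mu_A)-\theta(\lambda^\star_{j,A})$ is $\mathcal F_t$-measurable. Since $\mathcal K$ is compact, $|b_j|\le b$ for a constant $b>0$.

**Step 3. Averaging over the reward.** Let $c=\sigma b^2$ and $\eta\le u_0/(2b)$. By (3), and by dominated convergence for each of the $K$ arms,

$$
\mathbb E_\mu\big[e^{-\eta b_j\xi+\eta\gamma_t(1+|\xi|)}\mid\mathcal F_t\big]\le e^{c\eta^2}+\mathbb E_\mu\big[e^{u_0|\xi|/2}\big(e^{\eta\gamma_t(1+|\xi|)}-1\big)\mid\mathcal F_t\big]=e^{c\eta^2+o(1)}.
$$

As $Z_{t+1}=0$ outside $\mathcal E_{t+1}$, (11) gives

$$
\mathbb E_\mu[Z_{t+1}\mid\mathcal F_t]\le e^{c\eta^2+o(1)}\sum_{j\in\mathcal J}e^{-\eta G_j(t)-\eta\langle z,g_j\rangle}.
$$

The sum is at most $Z_t$ because $g_j\ge0$. This settles scheduled rounds.

In an FW round, an inactive $j$ has $G_j(t)\ge\min_{j'}G_{j'}(t)+tr$, so its term is at most $e^{-\eta tr}Z_t$. Together with (10), this bounds the sum by

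$$
Z_t\big(e^{-\eta(F^\star-r)+o(1)}+|\mathcal J|e^{-\eta tr}\big)\le Z_t\,e^{-\eta(F^\star-r)+o(1)}.
$$

The last inequality holds because $tr\to\infty$ and $e^{-\eta(F^\star-r)}\ge e^{-\eta F^\star}$. $\square$

## C The Most Confusing Parameters

### C.1 Proof of Proposition 1

(a) A minimizer $\lambda$ exists because $d(\pi_k,\cdot)$ tends to infinity at the ends of $\mathcal M$. The linear function $\langle\cdot,d(\pi,\lambda)\rangle$ dominates $f_j(\cdot,\pi)$ and touches it at $w$, so $\nabla_wf_j(w,\pi)=d(\pi,\lambda)$.

All minimizers thus have the same vector $d(\pi,\lambda)$. If two were distinct, their midpoint, which lies in $\mathcal C_j$, would have a strictly smaller divergence in every coordinate where they differ. This contradicts minimality and proves uniqueness.

If $\pi_n\to\pi$, comparison with a fixed element of $\mathcal C_j$ shows that the points $\lambda_j(w,\pi_n)$ stay in a compact set. Each of their limit points is a minimizer for $\pi$, which proves continuity.

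(b) By (a), homogeneity and Assumption 2(i), there is $L$ such that all the points $\lambda_j(w,\mu)$ lie in the compact set $\mathcal K=\{\lambda:\max_kd(\mu_k,\lambda_k)\le L\}$.

Take a closed ball in $\mathcal S$ with center $\mu$ and radius $\rho>0$. Since $\mu\notin\mathcal C_j$, the map

$$
\pi\longmapsto\mu+\rho\,\frac{\mu-\lambda_j(w,\pi)}{\|\mu-\lambda_j(w,\pi)\|}
$$

is continuous from this ball to itself. By Brouwer's theorem, any such map has a fixed point $\pi$. With $\bar\lambda=\lambda_j(w,\pi)$, the fixed point equation reads

$$
\mu=(1-\alpha)\pi+\alpha\bar\lambda,\qquad\alpha=\frac{\rho}{\rho+\|\mu-\bar\lambda\|}.
$$

For $\lambda\in\mathcal C_j$, the function $\varphi(y)=\langle w,d(y,\lambda)-d(y,\bar\lambda)\rangle$ is affine by (2), and $\varphi(\pi)\ge0$ by the definition of $\bar\lambda$. Hence

$$
\varphi(\mu)\ge\alpha\varphi(\bar\lambda)=\alpha\langle w,d(\bar\lambda,\lambda)\rangle\ge0.
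$$

So $\bar\lambda$ is also the minimizer for $\mu$, that is, $\bar\lambda=\lambda^\star\in\mathcal K$. The last display then gives (4), with $2\kappa=\rho/(\rho+\max_{y\in\mathcal K}\|\mu-y\|)$. $\square$

### C.2 Proof of Lemma 2

Write $w=w(t)$, $w'=w(s)$, $\pi=\hat\mu(s)$, $\lambda^\star=\lambda_j(w,\mu)$ and $\lambda=\lambda_j(w',\pi)$. Note that $0\le w'_k-w_k\le1$. The functions $\varphi_k(a)=d(a,\lambda_k)-d(a,\lambda_k^\star)$ are affine. Inequality (4) and the optimality of $\lambda$ read

$$
\sum_kw_k\varphi_k(\mu_k)\ge2\kappa\sum_kw_k\varphi_k(\lambda^\star_k),\qquad\sum_kw'_k\varphi_k(\pi_k)\le0. \tag{12}
$$

By affinity, $\kappa w_k\varphi_k(\lambda_k^\star)+w_k'\varphi_k(\pi_k)-w_k\varphi_k(\mu_k)=n_k\varphi_k(y_k)$, where

$$
n_k=\kappa w_k+w_k'-w_k\ge\kappa w_k,\qquad y_k=\lambda_k^\star+\frac{w_k(\pi_k-\mu_k)+(w'_k-w_k)(\pi_k-\lambda_k^\star)}{n_k}.
$$

Lemma 1, (8) and $\lambda^\star\in\mathcal K$ give $y_k=\lambda_k^\star+o(1)$, so $y_k$ stays in a compact subset of $\mathcal M$. They also give $n_k(y_k-\lambda_k^\star)^2=O(t^{1/4})$. Since $\varphi_k(\lambda^\star_k)=d(\lambda^\star_k,\lambda_k)$, it follows from (12) that

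$$
\kappa\sum_kw_k\,d(\lambda_k^\star,\lambda_k)\ \le\ -\sum_kn_k\varphi_k(y_k)\ \le\ \sum_kn_k\,d(y_k,\lambda_k^\star)=O(t^{1/4}).
$$

As $w_k\ge\sqrt{t/K}-2$, we get $d(\lambda_k^\star,\lambda_k)=O(t^{-1/4})$. The point $\lambda^\star$ lies in the compact set $\mathcal K$, and $d(a,\cdot)$ increases strictly away from $a$. Hence $\lambda=\lambda^\star+o(1)$. $\square$

## D Tracking and Concentration: Proof of Lemma 1

**Forced exploration.** The scheduled rounds are the rounds after $K$ in the blocks $\{Kq^2,\dots,Kq^2+K-1\}$, $q\ge1$. At most $\sqrt{t/K}$ blocks start by time $t$, which gives at most $\sqrt{Kt}$ scheduled rounds. We have $w_k(K)=1$. Each block with $2\le q\le\sqrt{t/K}-1$ ends by time $t$ and adds $1$ to $w_k$. Hence $w_k(t)\ge\sqrt{t/K}-2$.

**Tracking** (as in [3]). The coordinates of $w(t+1)$ sum to $t+1$ and those of $N(t)$ sum to $t$. The pulled arm maximizes $w_k(t+1)/N_k(t)$, so it satisfies $N_k(t)<w_k(t+1)$. By induction, $N_k(t)\le w_k(t)+1$ for all $k$ and $t$. The differences $N_k(t)-w_k(t)$ sum to zero, so each is also at least $-(K-1)$.

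**Concentration.** Let $U_{k,n}$ be the sum of the first $n$ centered rewards of arm $k$. Applying (3) with $u=\pm u_0/\sqrt n$ and Markov's inequality gives

$$
\mathbb P_\mu\big[|U_{k,n}|>\sqrt n\,t^{1/8}\big]\le2e^{\sigma u_0^2-u_0t^{1/8}}.
$$

If $\mathcal E_t$ fails, one of these events occurs for some $k\le K$ and $n\le t$. A union bound completes the proof. $\square$
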